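# Exact Rates and Global Convergence for the Implicit Bias of Batch Normalization in Linear Models and Two-layer Linear CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Zou, Li and Gu (2023) showed that gradient descent drives a batch-normalized linear classifier to a uniform margin at rate $\exp(-\Omega(\log^2t))$, when the initialization and the learning rate are small. We show that the true rate is $\exp(-\Theta(\log^3t))$, and we determine it up to a constant factor. The result holds for almost every initialization, of any scale, and for every learning rate below $8$. In this range gradient descent fits every linearly separable data set, and $8$ is the largest constant with this property. For single-filter linear convolutional networks, the exponent is of order $\log^3t$ if the pooled inputs span the same space as the patches, and of order $\log^2t$ otherwise.

## 1 Introduction

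Batch normalization (BN; Ioffe and Szegedy, 2015) makes a network invariant to the scale of its weights. Several of its effects on optimization are understood. It tunes the effective learning rate automatically (Arora et al., 2019), and on least squares it allows an arbitrary learning rate for the weights (Cai et al., 2019).

On separable classification problems the loss has no minimizer, and one asks which classifier training selects, and how fast. Without BN, gradient descent approaches the maximum margin at rate $1/\log t$ (Soudry et al., 2018). With BN, Cao et al. (2023) found that it equalizes the training margins whenever this is possible. They bounded the discrepancy between margins by $\exp(-\Omega(\log^2t))$, for initialization scales and learning rates below data-dependent thresholds. To our knowledge this is still the best guarantee. Gao et al. (2026) study larger learning rates in the same model over a finite horizon, and note that they do not strengthen it.

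We consider the same linear model and single-filter convolutional neural network (CNN),
$$f(w,\gamma,x)=\gamma\frac{\langle w,x\rangle}{\|w\|_\Sigma},\qquad g(w,\gamma,x)=\sum_{j=1}^P\gamma\frac{\langle w,x^{(j)}\rangle}{\|w\|_\Sigma}.$$
Here $\|w\|_\Sigma^2=w^\top\Sigma w$, and $\Sigma$ is the second moment matrix of the training inputs or of their patches. Both $w$ and $\gamma$ are trained by gradient descent on the logistic loss with learning rate $\eta$.

**Theorem 1.1** (Simplification of Theorems 2.3, 2.4 and 3.1). *Suppose that a (patch-wise) uniform margin classifier exists and that the inputs (patches) span at least two dimensions. For almost every initialization the following hold.*

1. ***(Linear models)*** *If $\eta<8$, the loss is $(1+o(1))/(\eta t)$ and the margin discrepancy is $\exp(-\Theta(\log^3t))$.*
2. ***(Single-filter linear CNNs)*** *If $\eta<8/P^2$, the loss is $(1+o(1))/(\eta P^2t)$. The patch-wise margin discrepancy is $\exp(-\Theta(\log^3t))$ if the pooled inputs span the same space as the patches, and $\exp(-\Theta(\log^2t))$ otherwise.*

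Our contributions are the following.

- We raise the exponent for linear models from $\log^2t$ to $\log^3t$ and prove a matching lower bound. In the regime of Cao et al. we also give a finite-time version.
- We remove the restriction on the initialization scale and replace the restriction on the learning rate by $\eta<8$. Convergence then needs only separability, and the constant $8$ is optimal over separable data.
- For CNNs we identify exactly when the earlier exponent $\log^2t$ is tight.
- The main new tool is a potential that bounds $\gamma$ in terms of $\|w\|$ even while the loss oscillates.

## 2 Batch Normalization in Linear Models

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, be the training data. Put $z_i=y_ix_i$, $\bar z=\frac1n\sum_iz_i$ and $\Sigma=\frac1n\sum_ix_ix_i^\top$. With $\ell(x)=\log(1+e^{-x})$, the loss and the iteration are
$$L(w,\gamma)=\frac1n\sum_{i=1}^n\ell\Big(\gamma\frac{\langle w,z_i\rangle}{\|w\|_\Sigma}\Big),\qquad (w_{t+1},\gamma_{t+1})=(w_t,\gamma_t)-\eta\nabla L(w_t,\gamma_t).$$
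The margin discrepancy of Cao et al. is
$$D(w)=\frac1{n^2}\sum_{i,i'=1}^n\frac{\langle w,z_i-z_{i'}\rangle^2}{\|w\|_\Sigma^2}.$$

Only the component of $w$ in $\mathcal X=\mathrm{span}\{x_i\}$ matters. We therefore take initializations in $\Omega=(\mathcal X\setminus\{0\})\times\mathbb R$, and "null" refers to Lebesgue measure on $\Omega$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\Sigma$ on $\mathcal X$. Write $\|\cdot\|$ for the Euclidean norm, $u_t=w_t/\|w_t\|_\Sigma$ and $L_t=L(w_t,\gamma_t)$.

A trajectory *fits* if $L_t\to0$. In that case $|\gamma_t|\to\infty$ with bounded increments. By the symmetry $(w,\gamma)\mapsto(-w,-\gamma)$, we state all results for $\gamma_t\to+\infty$.

### 2.1 The Implicit Bias of Batch Normalization in Linear Models

**Assumption 2.1.** Some $w$ satisfies $\langle w,z_i\rangle>0$ for all $i$.

**Assumption 2.2.** Some $w$ satisfies $\langle w,z_i\rangle=1$ for all $i$, and $\dim\mathcal X\ge2$.

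The second is the assumption of Cao et al., without the trivial one-dimensional case in which $D\equiv0$. Under Assumption 2.1, define
$$w^*=\arg\min\{\|w\|_\Sigma:\ w\in\mathcal X,\ \langle w,z_i\rangle\ge1\ \forall i\},\qquad\kappa=1/\|w^*\|_\Sigma,\qquad u^*=\kappa w^*.\tag{2.1}$$
Under Assumption 2.2, $w^*$ is the uniform margin solution and $\kappa=1$.

**Theorem 2.3** (Global convergence). *Let Assumption 2.1 hold.*

1. *If $0<\eta<8$, every trajectory either fits or converges to a saddle point $(w_\infty,0)$. The second alternative occurs only for a null set of initializations.*
2. *For any $\eta>0$, every fitting trajectory satisfies $w_t\to\rho u^*$ for some $\rho\in(0,\infty)$, and*
$$L_t\sim\frac1{\eta\kappa^2t},\qquad\gamma_t\sim\frac{\log t}\kappa,\qquad\|u_t-u^*\|=O\Big(\frac{\log\log t}{\log t}\Big).$$

**Theorem 2.4** (Exact rate). *Let Assumption 2.2 hold and $\eta>0$. Let $\mu\in[\lambda_{\min},\lambda_{\max}]$ be the smallest nonzero eigenvalue of $\Sigma-\bar z\bar z^\top$. For every fitting trajectory, with $\rho=\lim\|w_t\|_\Sigma$, there is $A\in[0,\infty)$ such that*
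$$D(w_t)=(A+o(1))\exp\Big[-\frac\mu{\rho^2}\Big(\frac23\log^3(\eta t)+\log^2(\eta t)\Big)\Big].$$
*The initializations with $A=0$ form a null set.*

For small initializations the improvement also holds in finite time. Let $K=\lambda_{\max}/\lambda_{\min}$ and $B^2=\max_i\|x_i\|^2/\lambda_{\min}$.

**Theorem 2.5** (Finite-time bound). *There are absolute constants $c_0,c,C>0$ with the following property. Let Assumption 2.2 hold, let $\gamma_0=1$ and $r=\|w_0\|$, and let the angle $\varphi_0$ between $w_0$ and $w^*$ be less than $\pi$. Suppose that*
$$r^2\le\frac{c_0K^{-3/2}}{\log(2+B^2K\tan^2(\varphi_0/2))},\qquad\eta\le c_0K^{-3/2}r^2.$$
*Then for all $t\ge t_0=\lfloor1/(2\eta)\rfloor$,*
$$\frac c{1+\eta(t-t_0)}\le L_t\le\frac C{1+\eta(t-t_0)},\qquad D(w_t)\le\exp\Big[-\frac c{Kr^2}\log^3\big(1+\eta(t-t_0)\big)\Big].$$

**Comparison with Cao et al. (2023).** Their theorem has the form of Theorem 2.5 with $\log^2$ in place of $\log^3$. It gives no lower bound on $D$, and it does not cover large initializations, constant learning rates or general separable data. It is stated for every direction of $w_0$, but Proposition 2.8 shows that some directions must be excluded.

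**Comparison with linear models without BN.** Plain logistic regression tolerates any constant learning rate on separable data (Wu et al., 2023). Proposition 2.6 shows that BN loses this property. The restriction concerns $\gamma$ alone, since giving $w$ a different learning rate is equivalent to rescaling $w_0$.

### 2.2 Examples Showing That the Conditions Are Needed

**Proposition 2.6** (The constant 8 is optimal). *For every $\eta>8$ there are a separable data set in $\mathbb R^2$ and a nonempty open set of initializations from which every iterate misclassifies at least a third of the data.*

**Proposition 2.7** (Slow convergence without a uniform margin). *Let Assumption 2.1 hold and $I^*=\{i:\langle w^*,z_i\rangle=1\}$. Suppose that $\Sigma u^*=\sum_{i\in I^*}q_iz_i$ with all $q_i>0$, and that $\sum_{i\in I^*}z_i$ is not parallel to $\Sigma u^*$. Then every fitting trajectory has $\|u_t-u^*\|=\Theta(1/\log t)$.*

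An instance is $z_1=(1,0)$, $z_2=(0,1)$, $z_3=(2,0)$, where $w^*=(1,1)$ and $3\Sigma w^*=5z_1+z_2$. Any example can be given centered inputs, without changing $L$, by using each $z_i$ twice, as $(z_i,1)$ and $(-z_i,-1)$.

**Proposition 2.8** (Exceptional initializations exist). *Let Assumption 2.2 hold. For all $\eta,r>0$ and $\gamma_0\in\mathbb R$, there is $w_0$ with $\|w_0\|=r$ whose trajectory does not fit.*

## 3 Batch Normalization in Two-layer Linear CNNs

Each input now has patches $x_i^{(1)},\dots,x_i^{(P)}\in\mathbb R^d$, and we train the model $g$. Set
$$\Sigma=\frac1{nP}\sum_{i,j}x_i^{(j)}x_i^{(j)\top},\qquad\mathcal X=\mathrm{span}\{x_i^{(j)}\},\qquad z_i=\frac{y_i}P\sum_jx_i^{(j)},\qquad S=\frac1n\sum_iz_iz_i^\top.$$
Define $\bar z,\lambda_{\min},\lambda_{\max},w^*,\kappa,u^*$ from these as in Section 2. The patch-wise discrepancy is
$$D_{\rm patch}(w)=\frac1{n^2P^2}\sum_{i,i',j,j'}\frac{\langle w,y_ix_i^{(j)}-y_{i'}x_{i'}^{(j')}\rangle^2}{\|w\|_\Sigma^2}.$$

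### 3.1 The Implicit Bias of Batch Normalization in Two-layer Linear CNNs

**Theorem 3.1.** *Let the pooled vectors $z_i$ satisfy Assumption 2.1, and let $0<\eta<8/P^2$. For almost every initialization, $L_t\sim1/(\eta P^2\kappa^2t)$ and $w_t\to\rho u^*$ for some $\rho>0$.*

*Suppose also that $\dim\mathcal X\ge2$ and that some $w$ satisfies $y_i\langle w,x_i^{(j)}\rangle=1$ for all $i,j$. Then $\kappa=1$, and the following hold for almost every initialization.*

1. *If the $z_i$ span $\mathcal X$, and $\mu$ is the smallest nonzero eigenvalue of $S-\bar z\bar z^\top$, then*
$$-\log D_{\rm patch}(w_t)\sim\frac{2\mu}{3P^2\rho^2}\log^3t.$$
2. *Otherwise,*
$$\frac{\lambda_{\min}-o(1)}{P^2\rho^2}\log^2t\le-\log D_{\rm patch}(w_t)\le\frac{\lambda_{\max}+o(1)}{P^2\rho^2}\log^2t.$$

The second case includes linearly independent patches with $P\ge2$. Using $P$ identical patches in Proposition 2.6 shows that $8/P^2$ is optimal over separable data.

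## 4 Overview of the Proof Technique

We treat both models at once. Take vectors $z_i\in\mathcal X$ satisfying Assumption 2.1 and any $\Sigma\succ0$ on $\mathcal X$ with
$$S:=\tfrac1n\textstyle\sum_iz_iz_i^\top\preceq\Sigma,$$
and define $L$ as in Section 2. The linear model has $S=\Sigma$. Appendix C reduces the CNN to this setting.

Write $L=R(\gamma u)$, where $u=w/\|w\|_\Sigma$ and $R(\theta)=\frac1n\sum_i\ell(\langle\theta,z_i\rangle)$. Bars denote averages over $i$. Define
$$m_i=\langle u,z_i\rangle,\quad a_i=-\ell'(\gamma m_i),\quad h=\tfrac1n\textstyle\sum_ia_iz_i,\quad s=\langle h,u\rangle,\quad p=h-s\Sigma u.$$
The gradient descent map $F:(w,\gamma)\mapsto(w^+,\gamma^+)$ is
$$\gamma^+=\gamma+\eta s,\qquad w^+=w+\Delta,\qquad\Delta=\eta\gamma p/\|w\|_\Sigma.$$
Since $\Delta\perp w$, we have $\|w^+\|^2=\|w\|^2+\|\Delta\|^2$.

### 4.1 Controlling the Scale Without Descent

**Lemma 4.1.** *Let $\chi=(1+\gamma^2)\bar a/\|w\|^2$. There is $C$, depending only on the data and $\eta$, such that $\chi\le1$ implies*
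$$L^+\le L-\eta\big[1-\min\{\eta/8,C\bar a\}-C\sqrt\chi\big]\|\nabla L\|^2.$$

**Lemma 4.2.** *For each $\delta>0$ there is $\Gamma(\delta)$, depending also on the data, $\eta$ and $\|w_0\|$, with the following property. If an iterate satisfies*
$$|\gamma|\ge\Gamma(\delta),\qquad nL\le e^{-\delta|\gamma|-1},\tag{4.1}$$
*then so do all later iterates. From then on $|s|\ge\delta\bar a$, $|\gamma_t|$ increases to infinity, and $\|w_t\|$ stays bounded.*

Call a trajectory *captured* if (4.1) holds at some time for some $\delta>0$. Growth of $\|w\|$ does not by itself make $\chi$ small, because $\gamma$ may grow too. The next lemma rules this out.

**Lemma 4.3.** *If a trajectory is not captured, then for every $\varepsilon>0$ there is $C_\varepsilon$ such that $\gamma_t^2\le\varepsilon\|w_t\|^2+C_\varepsilon$ for all $t$.*

### 4.2 Tracking the Regularization Path

Let $\gamma\hat u(\gamma)$ be the minimizer of $R$ over $\{\|\theta\|_\Sigma\le\gamma\}$. The *uniform case* means that $\dim\mathcal X\ge2$, $\langle w^*,z_i\rangle=1$ for all $i$, and $\Sigma w^*=\bar z$. Assumption 2.2 implies it.

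**Lemma 4.4.** *A captured trajectory satisfies $\|u_t-\hat u(\gamma_t)\|=O(\gamma_t^{-3/2})$. In the uniform case $\hat u\equiv w^*$, and $\|u_t-w^*\|=O(\gamma_t^{-k})$ for every $k$.*

### 4.3 The Exact Convergence Rate

In the uniform case, write $w=\alpha w^*+\xi$ with $\xi\in T=\mathcal X\cap\{w^*\}^\perp$. The positive semidefinite matrices $S_0=S-\bar z\bar z^\top$ and $\Sigma_0=\Sigma-\bar z\bar z^\top$ annihilate $w^*$, so they preserve $T$. As in Cao et al., the identity $\xi^\top\Sigma_0\xi=\min_c\|\xi-cw^*\|_\Sigma^2$ gives the inequalities in
$$\lambda_{\min}\|\xi\|^2\le\xi^\top\Sigma_0\xi\le\lambda_{\max}\|\xi\|^2,\qquad D=2(1-\bar m^2)=\frac{2\xi^\top\Sigma_0\xi}{\|w\|_\Sigma^2}.\tag{4.2}$$
The formula for $D$ holds because the normalized margins have mean $\bar m$ and mean square $1$. It holds for $D_{\rm patch}$ for the same reason. Put $g_t=\gamma_{t+1}-\gamma_t$.

**Lemma 4.5.** *In the uniform case, a fitting trajectory satisfies $\gamma_t=\log(\eta t)+O(\log^{-3}t)$ and*
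$$\xi_{t+1}=\Big[I-\frac{g_t}{\rho^2}\big(\gamma_t^2S_0+\gamma_t\Sigma_0\big)\Big]\xi_t+O\big(g_t\gamma_t^{-2}\|\xi_t\|\big).\tag{4.3}$$

The term $\gamma\Sigma_0$ comes from the curvature of the normalization, and it sums to order $\log^2t$. The term $\gamma^2S_0$ comes from the curvature of the loss, and it sums to order $\log^3t$.

Let $\mu\ge0$ be the smallest eigenvalue of $S_0$ on $T$. Call a fitting trajectory *fast* if $\limsup_t\log\|\xi_t\|/\log^3t<-\mu/(3\rho^2)$, where $\log0=-\infty$. The lower bounds rest on the following lemma.

**Lemma 4.6.** *The initializations of fast trajectories form a null set.*

## 5 Conclusion and Future Work

We have found the exact rate at which BN equalizes margins in linear models, its order in single-filter CNNs, and the learning rate threshold for global convergence on separable data.

Three questions remain open. We do not treat $\eta=8$. The data in Proposition 2.6 have no uniform margin, so the threshold under Assumption 2.2 may be larger. Finally, our null sets are taken jointly in $(w_0,\gamma_0)$, and outside Theorem 2.5 we do not show that almost every $w_0$ fits for one prescribed $\gamma_0$.

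## A Additional Related Work

**Implicit bias.** Lyu and Li (2020) proved that homogeneous models approach KKT points of a margin problem once the loss is small. The limit (2.1) is the one their theory suggests, and Lemma 4.2 is in the spirit of their monotone smoothed margin. Morwani and Ramaswamy (2022) study weight normalization. Comparing iterates with the regularization path through convexity is an idea of Ji and Telgarsky (2019) and Ji et al. (2020). The correlation with a separator in Lemma 4.3 goes back to the perceptron analysis. Theorem 2.5 follows the two-stage plan of Cao et al. (2023), with a sharper estimate of the correlation with $w^*$.

**Theory for normalization methods.** Cai et al. (2019) and Arora et al. (2019) use the growth of $\|w\|$ to stabilize large steps. Lemma 4.3 is what makes their idea work when $\gamma$ is unbounded. An analogue of $\Sigma_0$ governs the least squares rate of Cai et al.

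**Saddle avoidance.** Our null set arguments adapt the classical cone proof of the stable manifold theorem and the scheme of Lee et al. (2016) and Panageas and Piliouras (2017). Muşat and Boumal (2025) develop that scheme for non-invertible gradient maps. We prove the versions that we need.

## B Proofs for Batch Normalization in Linear Models

Sections B.1–B.7 use the general setting of Section 4. The constants $c,C>0$ change from line to line, and may depend on the trajectory once one is fixed.

We use the facts that $0<\ell''\le-\ell'\le\ell(x)\le e^{-x}$, that $\ell''\le1/4$, and that $\log\ell$ and $\log(-\ell')$ are $1$-Lipschitz. From $S\preceq\Sigma$ we get $\overline{m^2}\le1$ and $|s|\le1$. Also $|s|+\|p\|\le C\bar a$ and $\langle h,u^*\rangle\ge\kappa\bar a$. The following is proved in Appendix D.

**Lemma B.1.**

(a) *For $\gamma>0$, $\ \min_im_i\le s/\bar a\le\max\{\min_im_i,0\}+n/\gamma$.*

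(b) *For a unit vector $e$, $\ \dfrac{\langle w^+,e\rangle}{\|w^+\|}\ge\dfrac{\langle w,e\rangle}{\|w\|}+\dfrac{\langle\Delta,e\rangle}{\|w\|}-\dfrac{\|\Delta\|^2}{2\|w\|^2}$.*

(c) *Preimages of null sets under $F:\Omega\to\Omega$ are null.*

### B.1 Proof of Lemma 4.1

Consider the segment $(w+\tau\Delta,\gamma+\tau\eta s)$, $\tau\in[0,1]$. Let $m_i(\tau)$ be the normalized margins on it, and put $o_i(\tau)=(\gamma+\tau\eta s)m_i(\tau)$ and $b=(1+|\gamma|)\|\Delta\|/\|w\|$. Then $b\le C\chi$ and $\bar ab^2\le2\chi\|\Delta\|^2$.

The map $w\mapsto w/\|w\|_\Sigma$ is $0$-homogeneous and $\|w+\tau\Delta\|\ge\|w\|$. So its $k$-th derivative is $O(\|w\|^{-k})$ on the segment, and
$$o_i'=\eta s\,m_i(\tau)+O(b),\qquad o_i''=O(|s|b+b^2).$$
In particular $|o_i'|\le C$, and hence $\ell''(o_i)\le-\ell'(o_i)\le Ca_i$. The second derivative of $L$ along the segment is therefore at most
$$\eta^2s^2\min\{1/4,C\bar a\}+C\bar a(|s|b+b^2)\le\eta^2\big(\min\{1/4,C\bar a\}+C\sqrt\chi\big)\|\nabla L\|^2,$$
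where we used $\|\nabla L\|^2=s^2+\|\Delta\|^2/\eta^2$. Taylor's formula gives the claim. ∎

### B.2 Proof of Lemma 4.2

Suppose that (4.1) holds with $\gamma>0$. Each $\ell(\gamma m_i)\le e^{-\delta\gamma-1}<\log2$, so $m_i>0$ and $\ell(\gamma m_i)\ge e^{-\gamma m_i}/2$. Hence $\gamma m_i\ge\delta\gamma+1/4$ and $a_i\ge(1-e^{-\delta\gamma})\ell(\gamma m_i)$. Thus $s\ge\delta\bar a$ and
$$s\ge\big(\delta+\tfrac1{4\gamma}\big)(1-e^{-\delta\gamma})L.$$

Since $\chi\le(1+\gamma^2)e^{-\delta\gamma}/\|w_0\|^2$, the bracket in Lemma 4.1 is $1-O(\gamma e^{-\delta\gamma/2})$. For large $\Gamma(\delta)$, the bracket is at least $1/2$ and its product with $s$ is at least $\delta L$. So
$$L^+\le L-\delta\eta sL\le Le^{-\delta(\gamma^+-\gamma)},\qquad\gamma^+>\gamma,$$
and (4.1) persists.

Summing $L^+\le L-\frac\eta2\|\nabla L\|^2$ gives $\sum_t\|\Delta_t\|^2<\infty$, so $\|w_t\|$ is bounded. If $\gamma_t$ were bounded, its increments $\eta s\ge\eta\delta\bar a$ would be bounded below, which is impossible. ∎

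### B.3 Proof of Lemma 4.3

Fix $\delta>0$. If $\gamma\ge3n/\delta$ and $s>\delta\bar a$, Lemma B.1(a) gives $\min_im_i>2\delta/3$, so $L\le e^{-2\delta\gamma/3}$. For large $\gamma$ this implies (4.1) with $\delta/3$. The trajectory is not captured, so there is $\Gamma'\ge\eta$ such that along it
$$\gamma>\Gamma'\quad\Longrightarrow\quad s\le\delta\bar a.$$

Define the potential
$$\Psi(w)=\|w\|\big(\langle w,u^*\rangle+\|w\|\|u^*\|\big)\in\big[0,\,2\|u^*\|\|w\|^2\big].$$
Let $k=\|w\|/\|w\|_\Sigma$, which lies in $[k_1,k_2]:=[\lambda_{\max}^{-1/2},\lambda_{\min}^{-1/2}]$. The second factor of $\Psi$ is nonnegative and $\|w^+\|\ge\|w\|$. Hence for $\gamma>0$,
$$\Psi(w^+)-\Psi(w)\ge\|w\|\langle\Delta,u^*\rangle\ge\eta\gamma k(\kappa\bar a-|s|).$$

Given $\Lambda\ge k_2$, choose $\delta>0$ with $3\Lambda\delta\le k_1(\kappa-\delta)$. Let $\gamma>\Gamma'$. Then $(\gamma^+)^2-\gamma^2=\eta s(2\gamma+\eta s)$, and $2\gamma+\eta s\in[\gamma,3\gamma]$. There are two cases.

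- If $s\le0$, then $\Lambda[(\gamma^+)^2-\gamma^2]\le-\eta\gamma k|s|$.
- If $0<s\le\delta\bar a$, then $\Lambda[(\gamma^+)^2-\gamma^2]\le3\Lambda\delta\eta\gamma\bar a\le\eta\gamma k(\kappa\bar a-s)$.

In both cases $\Lambda\gamma^2-\Psi$ does not increase.

A maximal run of consecutive times with $\gamma_t>\Gamma'$ starts at a value at most $M=\max\{|\gamma_0|,\Gamma'+\eta\}$. Throughout the run, therefore, $\gamma_t^2\le M^2+2\|u^*\|\|w_t\|^2/\Lambda$. Runs with $\gamma_t<-\Gamma'$ are symmetric. Since $\Lambda$ is arbitrarily large, the lemma follows. ∎

### B.4 Proof of Lemma 4.4

**The path.** For $\lambda>0$, the minimizer $\theta$ of $R+\frac\lambda2\|\cdot\|_\Sigma^2$ solves $h=\lambda\Sigma\theta$, where $h=-\nabla R(\theta)$ never vanishes. It is smooth in $\lambda$, with
$$d\theta/d\lambda=-M^{-1}\Sigma\theta,\qquad M=\nabla^2R(\theta)+\lambda\Sigma.$$
Its $\Sigma$-norm decreases strictly from $\infty$ to $0$. Reparametrizing by this norm gives $\theta(\gamma)=\gamma\hat u(\gamma)$, with $\|\hat u\|_\Sigma=1$ and $\lambda=s/\gamma$.

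From $R(\gamma\hat u)\le R(\gamma u^*)\le e^{-\kappa\gamma}$ we get, for large $\gamma$,
$$\kappa-C/\gamma\le\min_i\langle\hat u,z_i\rangle\le\kappa.\tag{B.1}$$
Hence $\hat u\to u^*$ by uniqueness in (2.1), and $s\ge\kappa\bar a/2$ on the path.

The derivative $\theta'(\gamma)$ is a multiple of $M^{-1}\Sigma\hat u$ and satisfies $\hat u^\top\Sigma\theta'=1$. It therefore minimizes $v^\top Mv$ subject to $\hat u^\top\Sigma v=1$. Comparing with $v=\hat u$ gives $\lambda\|\theta'\|_\Sigma^2\le C\bar a+\lambda$. So $\|\theta'\|=O(\sqrt\gamma)$, and
$$\|\hat u'(\gamma)\|=\|\theta'-\hat u\|/\gamma=O(\gamma^{-1/2}).$$
In the uniform case $-\nabla R(\gamma w^*)=|\ell'(\gamma)|\Sigma w^*$, so $\hat u\equiv w^*$.

**The iterates.** Since $R(\gamma\hat u)\le R(\gamma u)$, convexity gives $\langle h,\hat u-u\rangle\ge0$ at each iterate. Thus
$$\langle p,\hat u\rangle\ge s(1-u^\top\Sigma\hat u)=\tfrac s2\|u-\hat u\|_\Sigma^2.$$
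Let $e_t=\hat u(\gamma_t)/\|\hat u(\gamma_t)\|$ and $d_t=\big\|w_t/\|w_t\|-e_t\big\|$, so that $d_t\asymp\|u_t-\hat u(\gamma_t)\|$. By Lemma 4.2, for large $t$ we have $\|w_t\|\asymp1$, $\|\Delta_t\|\le C\gamma_tg_t$ and $0<g_t\le Ce^{-\delta\gamma_t}$. Lemma B.1(b) then gives
$$\big\|w_{t+1}/\|w_{t+1}\|-e_t\big\|^2\le(1-c\gamma_tg_t)d_t^2+C\gamma_t^2g_t^2.$$

Also $\|e_{t+1}-e_t\|\le Cg_t\gamma_t^{-1/2}$. Apply $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$ with $\varepsilon=c\gamma_tg_t/2$. This yields
$$d_{t+1}^2\le(1-c\gamma_tg_t/2)d_t^2+C\gamma_tg_t\cdot\gamma_t^{-k}$$
with $k=3$. In the uniform case $e_t$ is constant, and the inequality holds for every $k$.

Since $(\gamma_{t+1}/\gamma_t)^k=1+O(g_t/\gamma_t)$, the sequence $Y_t=\gamma_t^kd_t^2$ eventually satisfies $Y_{t+1}\le(1-c'\gamma_tg_t)Y_t+C\gamma_tg_t$. It is therefore bounded. ∎

### B.5 Proofs of Theorem 2.3 and Proposition 2.7

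**Trajectories that are not captured.** Consider such a trajectory, and suppose that $\eta<8$ or that it fits. If $\|w_t\|\to\infty$, Lemma 4.3 gives $\chi_t\to0$. Under either hypothesis, Lemma 4.1 then gives $L^+\le L-c\|\nabla L\|^2$ at all late times. So $\sum_t\|\Delta_t\|^2<\infty$, a contradiction.

Hence $w_t$ is bounded, and so is $\gamma_t$ by Lemma 4.3. In particular the trajectory does not fit. Thus, for every $\eta$, fitting is equivalent to capture.

Now let $\eta<8$. The trajectory stays in a compact subset of $\Omega$, and $\sum_t\|\Delta_t\|^2<\infty$. Move first $\gamma$ and then $w$, and use $\partial_\gamma^2L\le1/4$. This gives
$$L^+\le L-\eta(1-\eta/8)s^2+C|s|\|\Delta\|+C\|\Delta\|^2,$$
so $\sum_ts_t^2<\infty$. As $\langle h,u^*\rangle\ge\kappa\bar a\ge c$, eventually $\|p\|\ge c$. The formula for $\Delta$ then gives $\sum_t\gamma_t^2<\infty$.

Next, $h=\bar z/2+O(|\gamma|)$, so $\langle u,\bar z\rangle=2s+O(|\gamma|)\to0$. The component of $\Delta$ orthogonal to $\bar z$ is $O(\gamma^2+|\gamma s|)$, which is summable. Hence the trajectory converges to a point $(w_\infty,0)$ with $0\ne w_\infty\perp\bar z$. At such a point,
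$$\nabla L=0,\qquad\nabla_w^2L=0,\qquad\partial_\gamma\nabla_wL=-\bar z/(2\|w_\infty\|_\Sigma)\ne0.$$
So the Hessian has a negative eigenvalue.

**The exceptional set is null.** At such a saddle, the Jacobian $DF$ is symmetric. Let $E\ne\{0\}$ be the span of its eigenvectors with eigenvalues of modulus greater than $1$, and let $1+5\varepsilon$ be the least such modulus. Choose a closed ball around the saddle on which $F$ differs from its linearization by an $\varepsilon$-Lipschitz map.

Suppose that two orbits stay in the ball and that their difference $v$ satisfies $\|v_{E^\perp}\|\le\|v_E\|$. After one step,
$$\|v_E^+\|\ge(1+3\varepsilon)\|v_E\|,\qquad\|v_{E^\perp}^+\|\le(1+2\varepsilon)\|v_E\|.$$
The inequality persists and $v_E$ grows geometrically, so $v=0$. The closed set of points whose orbits stay in the ball thus meets each translate of $E$ at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover all these saddles, and Lemma B.1(c) completes part 1.

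**The loss.** On a fitting trajectory, Lemma 4.4 gives $u_t\to u^*$. Since $\|w_t\|$ is monotone and bounded, $w_t\to\rho u^*$.

Put $\hat R(\gamma)=R(\gamma\hat u(\gamma))$. Since $\gamma_t(u_t-\hat u(\gamma_t))\to0$, we have $L_t\sim\hat R(\gamma_t)$. Lemma B.1(a) and $\bar a\sim L$ give $s/L\to\kappa$, both on the trajectory and on the path. On the path $\hat R'=-\langle h,\theta'\rangle=-s$, so $(\log\hat R)'\to-\kappa$. Therefore
$$\frac1{\hat R(\gamma_{t+1})}-\frac1{\hat R(\gamma_t)}\sim\frac{\kappa\eta s_t}{\hat R(\gamma_t)}\to\eta\kappa^2.$$
This gives the asymptotics of $L_t$ and $\gamma_t$.

**The direction.** By Lemma 4.4 it suffices to estimate $\hat u-u^*$. All quantities below are evaluated on the path, where $\Sigma\hat u=\sum_i\frac{a_i}{ns}z_i$ and $s\ge ce^{-\kappa\gamma}$.

Let $I=\{i:m_i\le\kappa+\gamma^{-1}\log\gamma\}$. The coefficients with $i\notin I$ are $O(1/\gamma)$. So $\hat u$ is within $O(1/\gamma)$ of $V_I=\mathrm{span}\{\Sigma^{-1}z_i:i\in I\}$.

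For large $\gamma$, the set $I$ is one of the finitely many sets that recur at arbitrarily large $\gamma$. Passing to the limit shows that $I\subseteq I^*$ and $u^*\in V_I$. Since $\max_{i\in I}|\langle\cdot,z_i\rangle|$ is a norm on $V_I$, (B.1) gives
$$\|\hat u-u^*\|\le C/\gamma+C\max_{i\in I}|m_i-\kappa|=O(\gamma^{-1}\log\gamma).\tag{B.2}$$
This completes Theorem 2.3.

Under the hypotheses of Proposition 2.7, $\sum_{i\in I^*}q_i(m_i-\kappa)=\hat u^\top\Sigma u^*-1\le0$. With (B.1), this gives $|m_i-\kappa|=O(1/\gamma)$ on $I^*$. So the bound (B.2) improves to $O(1/\gamma)$.

Suppose that $\gamma(\hat u-u^*)\to0$ along a sequence $\gamma\to\infty$. Then $ne^{\kappa\gamma}h\to\sum_{i\in I^*}z_i$ along it. Since $h$ is parallel to $\Sigma\hat u$, this sum is parallel to $\Sigma u^*$, contrary to the hypothesis. ∎

### B.6 Proof of Lemma 4.5

Expand at $w=\alpha(w^*+v)$ with $\alpha>0$:
$$m_i=1+\langle v,z_i-\bar z\rangle+O(\|v\|^2),\qquad\bar m=1-\tfrac12v^\top\Sigma_0v+O(\|v\|^3).$$
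Hence $\nabla_wL(\alpha w^*,\gamma)=0$ for all $\gamma$, and
$$\nabla^2L(\alpha w^*,\gamma)=\mathrm{diag}\big(H,\ell''(\gamma)\big),\qquad H=H(\alpha,\gamma)=\frac{\gamma^2\ell''(\gamma)S_0+\gamma|\ell'(\gamma)|\Sigma_0}{\alpha^2}.\tag{B.3}$$

Suppose that $\alpha$ lies in a compact subset of $(0,\infty)$, $\gamma\ge1$ and $\|\xi\|\le1/\gamma$. Then $\gamma m_i=\gamma+O(1)$, and its derivatives of order at most three are $O(\gamma)$. The derivatives of $\ell$ at $\gamma m_i$ are $O(e^{-\gamma})$. Therefore
$$\|\nabla^3L\|=O(\gamma^3e^{-\gamma}),\qquad\Delta=-\eta H\xi+O(\gamma^3e^{-\gamma}\|\xi\|^2).\tag{B.4}$$

By Lemma 4.4, for every $k$ we have $\|\xi_t\|=O(\gamma_t^{-k})$, and hence $g_t=\eta e^{-\gamma_t}(1+O(\gamma_t^{-k}))$. Thus $|\alpha_{t+1}-\alpha_t|=O(g_t\gamma_t^{-k-1})$. Summing the tail gives $\alpha_t=\rho+O(\gamma_t^{-k})$. Substituting these estimates into (B.4) proves (4.3).

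Finally, $e^{\gamma_{t+1}}-e^{\gamma_t}=\eta(1+O(\log^{-3}t))$. Summing gives $e^{\gamma_t}=\eta t(1+O(\log^{-3}t))$. ∎

### B.7 Proof of Lemma 4.6

Split $T=T'\oplus T''$ orthogonally, where $T'$ is the $\mu$-eigenspace of $S_0$ on $T$. Primes denote components. Fix $\mu''>\mu$ with $S_0\succeq\mu''I$ on $T''$, which may be $\{0\}$.

Fix rationals $\nu>\mu$ and $\bar\rho>0$. Choose $\beta>0$, independent of $\bar\rho$, with $\mu+4\beta<\nu$ and $\mu+6\beta<\mu''$. Put
$$\bar\varepsilon_t=\frac{\log^2t}{\bar\rho^2t},\qquad\omega_t=\exp\Big(-\frac{\nu\log^3t}{3\bar\rho^2}\Big),\qquad\pi_t=\exp\Big(-\frac{(\mu+4\beta)\log^3t}{3\bar\rho^2}\Big).$$
Define the closed convex sets
$$\mathcal K_t=\{(w,\gamma):\ |\alpha/\bar\rho-1|\le b,\ |\gamma-\log(\eta t)|\le b,\ \|\xi\|\le\omega_t\}.$$
Choose $b>0$ small in terms of $\beta$ and $S_0$. By (B.3) and (B.4), the following hold for all $t\ge N$ once $N$ is large.

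1. On $\mathcal K_t$, $\|\eta H-\bar\varepsilon_tS_0\|\le\beta\bar\varepsilon_t$. Also $\bar\varepsilon_t(\|S_0\|+\mu'')\le1$.
2. On $\mathcal K_t$, $DF$ is within $\omega_t$ of $\mathrm{diag}(I-\eta H,1-\eta\ell''(\gamma))$, a matrix of norm at most $1$.
3. $\prod_{t\ge N}(1+\omega_t)\le2$, $\ 2\omega_t\le\beta\bar\varepsilon_t\pi_t$, and $\pi_{t+1}/\pi_t\le1-(\mu+3\beta)\bar\varepsilon_t$.

Let $\mathcal E=\{x:F^{t-N}(x)\in\mathcal K_t\text{ for all }t\ge N\}$, a closed set. Suppose that two of its points differ by a nonzero vector in $T'\times\{0\}$. Start both orbits at time $N$, and let $v_t$ be the difference of their $\xi$-components.

By item 2 and convexity, the orbits stay within $2\|v_N\|$ of each other. Integrate $DF$ along the segment between them, and use $Hw^*=0$. This gives
$$\|v_{t+1}-(I-\bar\varepsilon_tS_0)v_t\|\le\beta\bar\varepsilon_t\|v_t\|+2\omega_t\|v_N\|.\tag{B.5}$$

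We claim that $\|v_t''\|\le\|v_t'\|$ and $\|v_t'\|\ge\pi_t\|v_N\|$ for all $t\ge N$. This holds at $t=N$. If it holds at $t$, the right side of (B.5) is at most $3\beta\bar\varepsilon_t\|v_t'\|$. So
$$\|v_{t+1}'\|\ge\big(1-(\mu+3\beta)\bar\varepsilon_t\big)\|v_t'\|,\qquad\|v_{t+1}''\|\le\big(1-(\mu''-3\beta)\bar\varepsilon_t\big)\|v_t'\|,$$
and the claim holds at $t+1$.

The claim contradicts $\|v_t\|\le2\omega_t=o(\pi_t)$. So $\mathcal E$ meets each translate of $T'\times\{0\}$ at most once, and it is null.

For a fast trajectory, first choose $\nu$ close to $\mu$, and then $\bar\rho$ close to $\rho$. By Lemma 4.5, the trajectory lies in $\mathcal K_t$ for all large $t$. Its initialization therefore belongs to one of countably many sets $F^{-N}(\mathcal E)$, each null by Lemma B.1(c). ∎

### B.8 Proof of Theorem 2.4

The first step applies to both models. Let $\varepsilon_t=\gamma_t^2g_t/\rho^2$. Since $g_t=O(e^{-\gamma_t})$, the sums $\sum_t\varepsilon_t^2$ and $\sum_tg_t\gamma_t^{-2}$ are finite, and
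$$\sum_{j<t}\gamma_j^kg_j-\frac{\gamma_t^{k+1}}{k+1}\quad\text{converges for }k=1,2.\tag{B.6}$$
By (4.3), $\xi_{t+1}=(I-\varepsilon_tS_0)\xi_t+o(\varepsilon_t)\|\xi_t\|$.

Suppose that $\|\xi_t'\|\le\|\xi_t''\|$ for all large $t$. Then $\|\xi_{t+1}''\|\le(1-(\mu''-o(1))\varepsilon_t)\|\xi_t''\|$, and the trajectory is fast by (B.6).

So on a trajectory that is not fast, there are arbitrarily late times at which $\xi_t'\ne0$ and $r_t:=\|\xi_t''\|/\|\xi_t'\|<1$. At any such time,
$$r_{t+1}\le(1-c\varepsilon_t)r_t+o(\varepsilon_t).$$
Thus $r_t<1$ persists, and $r_t\to0$ because $\sum_t\varepsilon_t=\infty$. We have shown that
$$\xi_t'\ne0\text{ eventually and }\|\xi_t''\|=o(\|\xi_t'\|),\quad\text{unless the trajectory is fast.}\tag{B.7}$$

In the linear model $S_0=\Sigma_0$. By (4.2), $\mu$ is then the eigenvalue in the theorem, and it lies in $[\lambda_{\min},\lambda_{\max}]$. A fast trajectory satisfies the theorem with $A=0$. For any other, projecting (4.3) onto $T'$ gives
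$$\|\xi_{t+1}'\|=\big[1-\mu\rho^{-2}(\gamma_t^2+\gamma_t)g_t+O(g_t\gamma_t^{-2})\big]\|\xi_t'\|.$$
By (B.6), $\log\|\xi_t'\|+\mu\rho^{-2}(\gamma_t^3/3+\gamma_t^2/2)$ has a finite limit. Lemma 4.5 lets us replace $\gamma_t$ by $\log(\eta t)$ with error $o(1)$. By (4.2) and (B.7), $D(w_t)\sim2\mu\|\xi_t'\|^2/\rho^2$. This proves the formula with $A>0$, and Lemma 4.6 finishes the proof. ∎

### B.9 Proof of Theorem 2.5

Here all constants are absolute. Scaling the inputs does not change $L$, so assume $\lambda_{\max}=1$. Then $\|w^*\|\le\sqrt K$. Let $\varphi$ be the angle between $w$ and $w^*$, and put $V=\mathrm{Var}(m)=D/2$. By (4.2),
$$K^{-1}\sin^2\varphi\le V\le K\sin^2\varphi.$$

**Gradient estimates.** We have $p=\frac1n\sum_i(a_i-sm_i)z_i$. The coefficient $s$ minimizes the mean square of $a_i-sm_i$, so we may compare it with $\bar a\bar m$. Using $\overline{(1-\bar mm)^2}=V$, we obtain
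$$\langle p,w^*\rangle=\bar aV-\bar m\,\mathrm{Cov}(a,m),\qquad\|p\|\le\sqrt{\mathrm{Var}(a)}+\bar a\sqrt V.$$
We claim that
$$\langle p,w^*\rangle\ge c\gamma e^{-\gamma}V,\qquad\|p\|\le C\gamma e^{-\gamma}\sqrt V\tag{B.8}$$
in each of two regimes.

*Regime I: $\gamma\in[1/2,3/2]$.* The map $m_i\mapsto a_i$ is decreasing and $\gamma/4$-Lipschitz. So $-\gamma V/4\le\mathrm{Cov}(a,m)\le0$ and $\mathrm{Var}(a)\le V$. Since $|\ell'''|\le1/10$, we have $\bar a\ge\frac12-\frac{\gamma\bar m}4-\frac{\gamma^2}{20}$. For either sign of $\bar m$, this gives $\langle p,w^*\rangle\ge V/80$.

*Regime II: $\gamma\ge1/2$ and $\gamma\max_i|m_i-1|\le1/4$.* Here $m_i\in[1/2,3/2]$, and $\bar a$, $s$ and $L$ are all of order $e^{-\gamma}$. On the relevant interval, the derivative of $m_i\mapsto a_i$ is negative and of order $\gamma e^{-\gamma}$. Hence $-\mathrm{Cov}(a,m)\ge c\gamma e^{-\gamma}V$ and $\mathrm{Var}(a)\le C\gamma^2e^{-2\gamma}V$.

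**One step.** Put $J=\langle\Delta,w^*\rangle/(\|w\|\|w^*\|)$ and $\vartheta=\|\Delta\|/\|w\|$. Note that
$$\|w\|_\Sigma\|w^*\|/\|w\|\le\min\{\sqrt K,\,1+\sqrt K\varphi\}.$$
Let $Q=\sqrt K$, or $Q=2$ when we know that $\varphi\le K^{-1/2}$. Then (B.8) gives
$$J\ge\frac{c\eta\gamma^2e^{-\gamma}V}{Q\|w\|^2},\qquad\vartheta^2\le\frac{CK(\eta\gamma^2e^{-\gamma})^2V}{\|w\|^4}.$$
The bound on $\eta$ implies $\vartheta^2\le J$. By Lemma B.1(b), $\cos\varphi^+-\cos\varphi\ge J/2\ge\vartheta^2/2$.

As long as the iterates stay in the two regimes, it follows that $\sum\vartheta^2\le4$ and $\|w\|^2\le e^4r^2$. Therefore
$$\cos\varphi^+-\cos\varphi\ge b\sin^2\varphi,\qquad b=\frac{c\eta\gamma^2e^{-\gamma}}{QKr^2}\le1.$$
Let $Y=\tan^2(\varphi/2)=(1-\cos\varphi)/(1+\cos\varphi)$. One of the numbers $1\pm\cos\varphi$ is at least $1$, so
$$Y^+\le Y/(1+b)\le Ye^{-b/2}.\tag{B.9}$$

**First stage.** Since $|s|\le1$, regime I holds for $t\le t_0$. Thus $Y_{t_0}\le Y_0\exp(-c/(K^{3/2}r^2))$. For small $c_0$, this implies at time $t_0$ that
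$$\gamma\ge1/2,\qquad\gamma^2Y\le1/(256B^2K).\tag{B.10}$$

**Second stage.** Assume (B.10). Since $B\ge1$, we have $\varphi\le2\sqrt Y\le K^{-1/2}$. Moreover,
$$|m_i-1|\le B\|u-w^*\|_\Sigma\le2B\sqrt K\varphi\le1/(4\gamma).$$
So regime II holds, and we may take $Q=2$. Then $1\le(\gamma^+/\gamma)^2\le\exp(C\eta e^{-\gamma})\le e^{b/2}$, because $Kr^2\le2c_0$. By (B.9), condition (B.10) persists.

Consequently $e^{\gamma_{t+1}}-e^{\gamma_t}\asymp\eta$ for all $t\ge t_0$, which gives the bounds on $L_t$. Also $b\ge c((\gamma^+)^3-\gamma^3)/(Kr^2)$, and
$$\gamma_t^3-\gamma_{t_0}^3\ge(\gamma_t-\gamma_{t_0})^3\ge c\log^3(1+\eta(t-t_0)).$$
Iterate (B.9), and use $D\le8KY$ and $8KY_{t_0}\le1$. ∎

### B.10 Proofs of Propositions 2.6 and 2.8

**Proposition 2.6.** Let $n=2k+1\ge3$ and $\beta=\sqrt{n/(n-1)}$. For the $z_i$, take $k$ copies of each of $(\pm\beta,(n-1)^{-1/2})$ and one copy of $(0,\sqrt{n-1})$. The vector $(0,1)$ separates them, and $\Sigma=I$. With $\zeta=\sqrt{n-1}/n$,
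$$\nabla R(\gamma,0)=\big(\tanh(\beta\gamma/2)/(2\beta),\ -\zeta\big).$$

Write $w=\|w\|(\cos\phi,\sin\phi)$ and $\varepsilon=\eta/\|w\|^2$. Gradient descent becomes
$$\gamma^+=\gamma-\eta\partial_\gamma L,\qquad\phi^+=\phi-\arctan(\varepsilon\partial_\phi L),\qquad\varepsilon^+=\frac\varepsilon{1+\varepsilon^2(\partial_\phi L)^2}.$$
Since $\eta>8$, there is $\sigma>0$ with $\tanh(\sigma)/\sigma=8/\eta$. Let $\gamma_\circ=2\sigma/\beta$. At the points $(\gamma,\phi)=(\pm\gamma_\circ,0)$,
$$\eta\partial_\gamma L=\pm2\gamma_\circ,\qquad\partial_\phi L=\mp\gamma_\circ\zeta,\qquad\partial_\gamma\partial_\phi L=-\zeta.$$
The following quantities are also the same at both points:
$$M:=1-\eta\partial_\gamma^2L=1-\tfrac\eta4\mathrm{sech}^2\sigma,\qquad G:=\partial_\phi^2L=\gamma^2\partial_2^2R-\gamma\,\partial_1R\ge\gamma_\circ^2\Big(\frac{n-1}{4n}-\frac2\eta\Big).$$
Since $\mathrm{sech}^2\sigma<\tanh(\sigma)/\sigma$, we have $|M|<1$, and $M$ does not depend on $n$. As $n\to\infty$, $\zeta\to0$ and $\liminf G>0$. Fix $n$ with $|M|+\eta\zeta<1$ and $\zeta<G$.

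Put $X_t=\gamma_t-(-1)^t\gamma_\circ$ and $\psi_t=\phi_t+(-1)^t\varepsilon_t\gamma_\circ\zeta/2$. The shift in $\psi_t$ cancels the alternating term $\mp\gamma_\circ\zeta$. Taylor expansion gives
$$X^+=MX+\eta\zeta\psi+O(X^2+\psi^2+\varepsilon),$$
$$\psi^+=(1-\varepsilon G)\psi+\varepsilon\zeta X+\varepsilon\,O(X^2+\psi^2+\varepsilon).$$
For small $b>0$, the region $|X|,|\psi|\le b$, $0<\varepsilon\le b^2$ is therefore invariant. It contains an open set of initializations. In it, $\gamma\ne0$ and $|\tan\phi|<1$, so one of the two groups of $k$ points is misclassified. ∎

**Proposition 2.8.** On the sphere $\|w_0\|=r$ in $\mathcal X$, let $U_\pm$ be the set of points whose trajectories fit with $\gamma_t\to\pm\infty$. A trajectory captured with parameter $\delta$ eventually satisfies (4.1) strictly with $\delta/2$. So both sets are open, by Lemma 4.2.

From $w_0=\pm rw^*/\|w^*\|$ we have $p=0$ and $s=\pm\bar a$ at every step, so both sets are nonempty. They are disjoint and the sphere is connected. Hence they do not cover it. ∎

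## C Proofs for Batch Normalization in Two-layer Linear CNNs

**Proof of Theorem 3.1.** Jensen's inequality gives $S\preceq\Sigma$, and the CNN loss equals $R(P\gamma u)$. The variables $(Pw,P\gamma)$ therefore follow the iteration of Section 4 with learning rate $P^2\eta<8$. Section B.5 gives the first assertion.

Let $\tilde w\in\mathcal X$ have all patch margins equal to $1$. Then $\langle\tilde w,z_i\rangle=1$, $\Sigma\tilde w=\bar z$ and $\|\tilde w\|_\Sigma=1$. Every feasible $w$ in (2.1) has $\|w\|_\Sigma^2\ge w^\top Sw\ge1$. So $\tilde w=w^*$, $\kappa=1$, and we are in the uniform case, with $P\rho$ in place of $\rho$. By Lemma 4.6 we may assume (B.7). Then $D_{\rm patch}(w_t)\asymp\|\xi_t'\|^2$ by (4.2).

We have $S_0v=0$ exactly when $\langle v,z_i\rangle$ does not depend on $i$. So the kernel of $S_0$ in $\mathcal X$ is $\mathbb Rw^*+(\mathcal X\cap\{z_i\}^\perp)$. Hence $\mu>0$ if and only if the $z_i$ span $\mathcal X$.

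If $\mu>0$, (4.3) gives
$$\log\|\xi_{t+1}'\|-\log\|\xi_t'\|=-(\mu+o(1))\gamma_t^2g_t/(P\rho)^2.$$
If $\mu=0$, the term $\gamma_t^2S_0$ vanishes on projecting (4.3) onto $T'$. Then (B.7) gives
$$\log\|\xi_{t+1}'\|-\log\|\xi_t'\|=-\Big(\frac{\xi_t'^\top\Sigma_0\xi_t'}{\|\xi_t'\|^2}+o(1)\Big)\frac{\gamma_tg_t}{(P\rho)^2},$$
and the quotient lies in $[\lambda_{\min},\lambda_{\max}]$ by (4.2). In both cases, sum using (B.6) and $\gamma_t\sim\log t$. ∎

## D Proofs of Technical Lemmas

**Proof of Lemma B.1.** (a) The ratio $s/\bar a$ is a weighted average of the $m_i$, which gives the lower bound. Let $x=\gamma\max\{\min_im_i,0\}$. Then $n\bar a\ge e^{-x}/2$, while $a_i(\gamma m_i-x)\le e^{-x}\sup_{y\ge0}ye^{-y}=e^{-x-1}$. Averaging gives $\gamma s-x\bar a\le n\bar a$.

(b) Let $\vartheta=\|\Delta\|/\|w\|$. The left side is at most $1$. Multiplied by $\sqrt{1+\vartheta^2}$, it equals the sum of the first two terms on the right. Now use $0\le\sqrt{1+\vartheta^2}-1\le\vartheta^2/2$.

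(c) The map $F$ is real analytic. Fix $u$ and $\gamma$, and let $\|w\|\to\infty$. Then
$$\det DF\to1-\frac\eta n\sum_i\ell''(\gamma m_i)m_i^2,$$
which is positive for large $\gamma$. So $\det DF$ does not vanish identically on any component of $\Omega$, and its zero set is null. The complement of that set is covered by countably many open sets on which $F$ is a diffeomorphism. ∎
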